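# Continuous Variable Dynamics Learning at the Heisenberg Limit via Random Spectral Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Heisenberg-limited protocols for continuous-variable (CV) systems estimate the coefficients of a polynomial Hamiltonian. From order three on, the coefficients need not determine the evolution. Even when they do, arbitrarily close coefficients can produce very different evolutions. We ask whether the evolution itself can be learned at the Heisenberg limit, and prove that it can whenever the number of energy levels grows at most polynomially. All transition amplitudes between low Fock states, over any fixed time window, are then learned to error $\epsilon$ in total evolution time $\mathcal O(1/\epsilon)$. The protocol needs no time reversal and no minimum level spacing, and it controls a number of Fock levels that is independent of $\epsilon$. It covers every self-adjoint realization of a generic single-mode polynomial of order at least three. For the same task, the Displacement-Random Unitary Transformation (D-RUT) protocol needs time $\Omega(1/\epsilon^2)$. Without the condition on the levels, so does every protocol with a fixed control cutoff, already for two modes.

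## 1. Introduction

A main purpose of characterizing a bosonic device is to predict what it will do. Huang, Zhang and Luo [1] introduced D-RUT, which learns the coefficients of a generic finite-order CV Hamiltonian at the Heisenberg limit. It measures the coherent-state energy $C(\beta)=\langle\beta|\hat H|\beta\rangle$ while random phase rotations hold the probe in place.

Once the rotations stop, a generic Hamiltonian can behave very differently. A cubic term can drive part of the vacuum to arbitrarily high photon number in a bounded time. What comes back depends on a boundary condition at infinity, and $C(\beta)$ does not see it. A weak Kerr term removes this ambiguity, but the evolution then has no limit as the Kerr coefficient tends to zero [4, 6]. Hence no prescribed accuracy on the coefficients guarantees an accurate prediction over the model class of [1]. This raises our question:

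> *Does the Heisenberg limit extend from the coefficients of a generic CV Hamiltonian to its dynamics?*

To answer it, we add a *marker* $\lambda|\phi\rangle\langle\phi|$ of random strength to the unknown Hamiltonian and measure the energy in the state $\phi$. Each outcome is a point on the graph of a meromorphic response function. For a coherent probe, the constant term of this function is $-C(\beta)$, and its poles carry the information that D-RUT misses. Table 1 compares the two learning problems.

**Table 1.** Coefficient learning and dynamics learning.

| Component | D-RUT [1] | This work |
|---|---|---|
| Target | Coefficients | Low-photon block of $e^{-it\hat H}$ |
| Query | Displacement $\beta$ | Probe $\phi$ and marker strength $\lambda$ |
| Response | Polynomial $C(\beta)$ | Meromorphic function $h(E)$ |
| Unknowns | Finitely many | Infinitely many levels and weights |
| Estimator | Chebyshev and Fourier inversion | Any admissible fit to the data |

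The contributions are as follows.

- **Heisenberg-limited learning of the dynamics.** A polynomial bound on the number of levels suffices for $T=\mathcal O(1/\epsilon)$, with no logarithmic loss in $\epsilon$.
- **Application to generic Hamiltonians.** The bound holds for generic single-mode polynomials under every boundary condition. It also holds uniformly for trisqueezing with a vanishing Kerr term.
- **Separation guarantees.** D-RUT is confined to the standard quantum limit $T=\Omega(1/\epsilon^2)$ for this task, for every choice of Trotter numbers. The condition on the levels cannot be dropped.

## 2. Related Work

Heisenberg-limited coefficient learning is known for Bose–Hubbard models [2] and for general polynomials [1, 3]. These results do not bound the error of the predicted free evolution.

A separate literature studies when a polynomial defines an evolution at all. Fischer, Burgarth and Lonigro classified the self-adjoint realizations of higher-order squeezing [4]. Different Fock truncations converge to different realizations [5], and so do different sequences of vanishing Kerr terms [6]. A method for computing deficiency indices from the coefficients is given in [7]. We claim no novelty for these phenomena or for the index count in Theorem 4.2. They serve to show that the question is not vacuous.

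For a transition amplitude, the Hadamard test costs $\mathcal O(1/\epsilon^2)$. Amplitude estimation costs $\mathcal O(1/\epsilon)$ but uses the inverse evolution [8]. Tang and Wright proved that without the inverse, $\Omega(\min\{\dim,1/\epsilon^2\})$ queries are necessary [10]. Forward-only tomography costs $\mathcal O(\dim^2/\epsilon)$ and requires control of the whole space [9]. For general bosonic unitaries one works with an effective dimension [11]. Here the dimension is infinite, and no fixed photon cutoff contains the evolution.

The closest method is that of Burgarth and Ajoy [12], from whom we take the word "marker". They recover spectral weights in finite dimension from the complete spectra of $\hat H$ and of one rank-one perturbation. Their stability study is numerical and suggests that the noise must lie below the level spacing. We never determine a complete spectrum, and our levels may be arbitrarily close. Static fields and engineered eigenphases have also been used to learn coefficients of qubit Hamiltonians [13, 14].

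Several tools are borrowed. The rank-one formula and spectral averaging are classical [15]. The reflection step in Lemma B.1 is a local version of Bernstein's inequality for rational functions [16]. Appendix C uses Levinson's method for recurrences [17] and a virial identity. The hard instance in Appendix D.2 is modeled on the biased random phases of [10].

## 3. Preliminary

Consider $N$ bosonic modes and a Hermitian polynomial
$$
\hat H_{\rm poly}=\sum_{0<|\mathbf p|+|\mathbf q|\le d} g_{\mathbf p,\mathbf q}\,(\hat b^\dagger)^{\mathbf p}\hat b^{\mathbf q},\qquad |g_{\mathbf p,\mathbf q}|\le1,
\tag{1}
$$
defined on finite combinations of Fock states. A *realization* $\hat H$ is a self-adjoint extension of $\hat H_{\rm poly}$. Unitary access presupposes that the device implements some realization. We write $\hat N$ for the total photon number and $\Pi_K$ for the projector onto $\hat N\le K$.

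As in [1], the learner may apply $e^{-it\hat H}$ for any $t>0$, controlled by an ancilla if desired. A protocol consists of a bounded number of experiments, which may be chosen adaptively. Its total evolution time $T$ bounds the sum of all times $t$ on every branch.

An experiment is *$K$-limited* if it starts in the vacuum, ends with a measurement of the ancillas, and interleaves the evolutions with gates
$$
V\,(\Pi_K\otimes 1)+(1-\Pi_K)\otimes v .
\tag{2}
$$
Here $V$ is any unitary on the low-photon space and the ancillas, and $v$ is a unitary on the ancillas alone. Only the control is limited. The state may leave the low-photon space.

We say that $\hat H$ satisfies the *level condition* with constants $\Lambda\ge1$ and integer $a\ge1$ if
$$
\#\big(\operatorname{spec}\hat H\cap[-\rho,\rho]\big)\le\Lambda\rho^a\qquad\text{for all }\rho\ge1 .
\tag{3}
$$
Multiplicities are not counted. Nothing is assumed about the spacings or the eigenvectors.

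## 4. Main Results

**Theorem 4.1.** *Let $\hat H$ be an unknown realization of an unknown polynomial (1), satisfying (3) with known $\Lambda$ and $a$. Let $K,t_*\ge1$ and $\epsilon,\delta\in(0,1)$. There is a non-adaptive protocol whose output $\tilde U(t)$ obeys*
$$
\sup_{0\le t\le t_*}\big\|\tilde U(t)-\Pi_Ke^{-it\hat H}\Pi_K\big\|\le\epsilon
$$
*with probability at least $1-\delta$. It has the following properties.*

1. ***Heisenberg-Limited Scaling:*** *$T\le C(\Lambda Kt_*)^{C}\,\epsilon^{-1}\log(2/\delta)$, where $C$ depends only on $N,d,a$.*
2. ***Fixed Control Cutoff:*** *Every experiment is $K'$-limited, with $K'=K+d(30a+4)$.*

The dependence on $\epsilon$ is optimal. For $\hat H=\omega\hat N$ with $\omega\in[1/2,1]$, a $K'$-limited experiment never leaves the cutoff. The usual hybrid argument then gives $T=\Omega(1/(K'\epsilon))$.

Eigenvalues can be measured at the Heisenberg limit, whereas sampling spectral weights is subject to shot noise. The marker converts weights into eigenvalue shifts. The main work is to show that this conversion is Lipschitz stable when there are infinitely many levels, with arbitrarily small spacings and weights.

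We next give cases where (3) holds although the coefficients fail to predict the dynamics. For one mode, let $g_d(\theta)=\sum_{p+q=d}g_{p,q}e^{i(q-p)\theta}$. This is the top intermediate coefficient in the radial inversion of [1]. Call the polynomial *regular* if $g_{0,d}\neq0$ and all real zeros of $g_d$ are simple. Regular polynomials form an open set of full measure.

**Theorem 4.2.**

1. ***Generic Single-Mode Hamiltonians:*** *Let $\hat H_{\rm poly}$ be regular of order $d\ge3$, and let $g_d$ have $2r$ zeros in $[0,2\pi)$. Its realizations are parametrized by $U(r)$, and $r\ge1$ if $d$ is odd. All of them satisfy (3) with $a=4$ and a common $\Lambda$, which is locally uniform in the coefficients.*
2. ***Vanishing Kerr Term:*** *The operators $\hat H_\chi=\hat b^3+\hat b^{\dagger3}+\chi\,\hat b^{\dagger2}\hat b^2$, $0<\chi\le1$, are essentially self-adjoint and bounded below. They satisfy (3) with $a=4$ and $\Lambda$ independent of $\chi$. For some $t_0>0$, the amplitude $\langle0|e^{-it_0\hat H_\chi}|0\rangle$ has no limit as $\chi\downarrow0$.*

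In the first case, $r^2$ real parameters are invisible to coefficient learning. In the second, each evolution is unique, but arbitrarily close coefficients give amplitudes a constant apart. Theorem 4.1 applies to both.

**Theorem 4.3.** *Consider protocols that succeed with probability at least $2/3$, for sufficiently small $\epsilon$.*

1. ***D-RUT Is at the Standard Quantum Limit:*** *There are $j,k$ and $t_0>0$ such that estimating $\langle j|e^{-it_0\hat H}|k\rangle$ to error $\epsilon$, for all realizations of $\hat b^3+\hat b^{\dagger3}$, takes $T=\Omega(\epsilon^{-2})$ with D-RUT experiments. The displacement, duration and Trotter number may be chosen adaptively, with $|\beta|$ bounded by a constant. As in [1], the data are the ancilla outcomes, and the random angles are discarded.*
2. ***The Level Condition Cannot Be Dropped:*** *Regard $\hat b_1^3+\hat b_1^{\dagger3}$ as a polynomial on two modes. There is $t_0>0$ such that, for every $K\ge1$, a $K$-limited protocol estimating $\langle\mathrm{vac}|e^{-it_0\hat H}|\mathrm{vac}\rangle$ to error $\epsilon$ for all realizations has $T=\Omega(K^{-3/2}\epsilon^{-2})$.*

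Theorem 4.1 is proved in Sections 5–6 and Appendices A–B. Theorems 4.2 and 4.3 are proved in Appendices C and D. Table 2 compares the available guarantees.

**Table 2.** Comparison of provable features.

| Feature | [1–3] | Hadamard test | [8] | [9] | This work |
|---|---|---|---|---|---|
| Transition amplitudes | × | ✓ | ✓ | ✓ | ✓ |
| Heisenberg limit | ✓ | × | ✓ | ✓ | ✓ |
| Forward evolution only | ✓ | ✓ | × | ✓ | ✓ |
| Infinite dimension | ✓ | ✓ | ✓ | × | ✓, under (3) |

## 5. Learning a Single Probe via Random Markers

In this section $\hat H$ is any self-adjoint operator and $\phi$ is a unit vector with spectral measure $\mu$. Put $P=|\phi\rangle\langle\phi|$ and $A=30a+2$, and fix an integer $B\ge A$.

We assume that $\mu$ belongs to the class $\mathcal C$ of probability measures with second moment at most $B^2$ and at most $B\rho^a$ support points in $[-\rho,\rho]$ for every $\rho\ge1$.

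### 5.1 The Marker Method

Let $F(z)=\int(x-z)^{-1}d\mu(x)$ and $C_\phi=\int x\,d\mu$. The *response function* of $\mu$ is
$$
h(z)=-\frac1{F(z)}=z-C_\phi+\sum_p\frac{c_p}{p-z},\qquad c_p>0,\quad\sum_pc_p\le B^2,
\tag{4}
$$
where $p$ runs over the real zeros of $F$. Measuring $\hat H+\lambda P$ in the state $\phi$ returns a solution $E$ of
$$
h(E)=\lambda,\qquad\text{each with probability }1/h'(E).
\tag{5}
$$
Both facts are derived in Appendix A.

For a fixed $\lambda$, most solutions are very unlikely. Randomizing $\lambda$ removes this problem. Let $\lambda$ be uniform on $[-\lambda_0,\lambda_0]$, and let $I$ be an interval without poles on which $|h|\le\lambda_0$. Since $h$ increases on $I$,
$$
\Pr[E\in I]=\frac1{2\lambda_0}\int_{h(I)}\frac{d\lambda}{h'(E(\lambda))}=\frac{|I|}{2\lambda_0}.
\tag{6}
$$

### 5.2 Measurement via Phase Estimation

The commutator $[\hat H,P]$ is bounded, with norm at most $2B$. The first-order product formula therefore holds in operator norm:
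$$
\big\|e^{-i\kappa(\hat H+\lambda P)}-\big(e^{-i\kappa\hat H/L}e^{-i\kappa\lambda P/L}\big)^L\big\|\le\kappa^2|\lambda|B/L .
$$
Increasing $L$ costs no evolution time.

We apply textbook phase estimation to this evolution, repeat it on the same system, and take the median. Since $\|(\hat H+\lambda P)\phi\|\le B+|\lambda|$, a short base step makes aliasing arbitrarily unlikely. Thus time $\mathcal O(\eta^{-1}\log(1/q))$ yields a number $\tilde E$ that can be coupled to an exact draw $E$ from (5), with $\Pr[|\tilde E-E|>\eta]\le q$.

### 5.3 Spectral Recovery Strategy

The protocol works on dyadic energy scales. Higher scales receive more samples but much less precision.

> **Algorithm 1.** Learning of a single-probe spectral measure.
>
> **Input:** Probe $\phi$, constants $a$ and $B$, precision $\epsilon$.
>
> 1. For $\rho=1,2,4,\dots$, set $n=n_\rho=4B(3\rho)^a$. Call $\rho$ *active* if $\epsilon\rho^A\le n^8/4$.
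> 2. For each active $\rho$, repeat $n^{15}$ times:
>    - **Marker:** Draw $\lambda$ uniformly from $[-n^8,n^8]$.
>    - **Measurement:** Prepare $\phi$ and measure $\hat H+\lambda P$ with $\eta=\epsilon\rho^An^{-14}$ and $q=n^{-17}$. Record $(\lambda,\tilde E,\eta)$.
> 3. **Recovery:** Call $\tilde\mu\in\mathcal C$ *consistent* if, for every record, its response function takes the value $\lambda$ at a real point within $\eta$ of $\tilde E$.
>
> **Return** any consistent $\tilde\mu$, or an arbitrary one if none exists.

Only finitely many scales are active, because $A>8a$.

**Proposition 5.1.** *Let $f_u(x)=e^{-iux}(x+2i)^{-A-2}$. Algorithm 1 uses total evolution time $\mathcal O_a(B^{30}/\epsilon)$. With probability at least $0.9$, its output satisfies*
$$
\sup_{0\le u\le1}\Big|\int f_u\,d\mu-\int f_u\,d\tilde\mu\Big|\le C_a\,\epsilon .
$$

The proof is in Appendix B.

## 6. Learning Multi-Mode Dynamics

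Proposition 5.1 controls only rapidly decaying functions of the energy. The polynomial structure removes this restriction.

### 6.1 Two-Step Recovery Strategy

Put $\hat H'=t_*\hat H$, which again satisfies (3), and define the finite matrices
$$
\mathbf H=\Pi_{K'}\hat H'\Pi_{K'},\qquad\mathbf F_u=\Pi_{K'}f_u(\hat H')\Pi_{K'} .
$$
Each application of $\hat H'$ adds at most $d$ photons, and $K'=K+d(A+2)$. Hence
$$
\Pi_Ke^{-iut_*\hat H}\Pi_K=\Pi_K\,\mathbf F_u\,(\mathbf H+2i)^{A+2}\,\Pi_K .
\tag{7}
$$
This identity is exact, with no truncation error.

By polarization, both matrices are determined by their expectations in the probes $|j\rangle$, $(|j\rangle+|k\rangle)/\sqrt2$ and $(|j\rangle+i|k\rangle)/\sqrt2$, where $j\ne k$ label Fock states below the cutoff. By (1), we know an integer $B\ge\max\{A,\Lambda,\|\hat H'\Pi_{K'}\|\}$ with $B=\mathcal O(\Lambda+t_*K^{d/2})$. The spectral measure of $\hat H'$ in each probe then lies in $\mathcal C$.

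**Step 1: Learning $\mathbf H$.** Run the D-RUT sequence with the displaced number operator replaced by $1-P$. By Lemma A.1, its signal after time $\kappa$ is within $\kappa^2B^2/(2L)$ of $e^{-i\kappa C_\phi}$. Robust phase estimation recovers a frequency of known bounded size to error $\epsilon'$ in time $\mathcal O(1/\epsilon')$, given cosine and sine measurements with small constant bias ([18]; [3, Theorem 4.1]). This yields $\langle\phi|\mathbf H|\phi\rangle$.

**Step 2: Learning $\mathbf F_u$.** Run Algorithm 1 with precision $\epsilon'$. This yields $\langle\phi|\mathbf F_u|\phi\rangle$ for all $u\in[0,1]$ at once.

The matrices have dimension at most $m=(K'+1)^N$. Repeat both steps $\mathcal O(\log(2m/\delta))$ times for each probe, and take pointwise medians of real and imaginary parts. With probability at least $1-\delta$, both matrices are then known to error $\mathcal O(m\epsilon')$ in norm, uniformly in $u$.

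Since $\|\mathbf H\|\le B$ and $\|\mathbf F_u\|\le1$, the choice $\epsilon'=c\,\epsilon/(m(B+3)^{A+2})$ with a small constant $c$ makes the error in (7) at most $\epsilon$. The total time under $\hat H$ is $\mathcal O(t_*m^2B^{30}\log(2m/\delta)/\epsilon')$. Every gate has the form (2) with cutoff $K'$. This proves Theorem 4.1. ∎

### 6.2 Implementation with Displacements and Rotations

The required gates can be built from ancilla-controlled versions of the operations in [1], together with qubit gates. For $\mathbf U(\theta)=e^{-i\theta\hat N}$ on one mode and independent uniform angles,
$$
\mathbb E\big[e^{ij\theta}\mathbf U(\theta)\,\hat D(\beta)\,e^{ik\theta'}\mathbf U(\theta')\big]=\langle j|\hat D(\beta)|k\rangle\;|j\rangle\langle k| .
$$
The prefactor is nonzero for almost every $\beta$. By tensor products and mixtures, any Hermitian $M$ supported below the cutoff equals $c\,\mathbb E[V]$. Here $c>0$, and $V$ is a random product of displacements, rotations and a phase.

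Conjugating an ancilla's Pauli $X$ by controlled-$V$ gives $|1\rangle\langle0|\otimes V+\text{h.c.}$, whose mean is $X\otimes M/c$. Many short independent pulses therefore approximate $e^{-iX\otimes M}$ arbitrarily well [19]. With the ancilla in $|+\rangle$, this is $e^{-iM}$. The construction consumes no evolution time.

## 7. Conclusion

The Heisenberg limit extends from CV coefficients to CV dynamics under a polynomial level count. This includes Hamiltonians whose coefficients determine the evolution unstably or not at all. D-RUT alone does not achieve this scaling, and for unrestricted multi-mode realizations no protocol with a fixed control cutoff does.

The results concern evolution time, and the polynomial prefactors are large and unoptimized. We do not claim that the consistent fit in Algorithm 1 can be found efficiently, and we have not analyzed preparation or measurement noise. The level condition is sufficient but does not characterize the learnable families.

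## Appendix A. Derivation of the Response Functions

**Lemma A.1.** *Let $Q$ be self-adjoint with integer spectrum and kernel $\mathbb C\phi$. For independent uniform angles $\theta_j$ and $\tau=\kappa/L$,*
$$
\mathbb E\,\Big\langle\phi\Big|\prod_{j=1}^Le^{i\theta_jQ}e^{-i\tau\hat H}e^{-i\theta_jQ}\Big|\phi\Big\rangle=\langle\phi|e^{-i\tau\hat H}|\phi\rangle^L .
$$
*This number is within $\kappa^2\|\hat H\phi\|^2/(2L)$ of $e^{-i\kappa C_\phi}$.*

*Proof.* The outermost rotations fix $\phi$. The differences of successive angles are independent and uniform modulo $2\pi$, and $\mathbb E\,e^{-i\theta Q}=P$. This gives the identity. Taylor's theorem gives $|\langle\phi|e^{-i\tau(\hat H-C_\phi)}|\phi\rangle-1|\le\tau^2\|\hat H\phi\|^2/2$. Taking the $L$-th power multiplies this bound by at most $L$. ∎

D-RUT is the case $\phi=|\beta\rangle$ and $Q=\hat D(\beta)\hat N\hat D^\dagger(\beta)$.

We now derive (4) and (5). For $\mu\in\mathcal C$, the function $h=-1/F$ is meromorphic, real on the real axis, and maps the upper half-plane to itself. Expanding $F$ along the imaginary axis gives
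$$
h(z)=z-C_\phi-\operatorname{Var}(\mu)/z+o(1/z).
$$
The Herglotz representation then gives (4), with $\sum_p c_p=\operatorname{Var}(\mu)$. Since $F$ increases strictly between atoms, $h$ has at most $B\rho^a+1\le2B\rho^a$ poles in $[-\rho,\rho]$.

By the resolvent identity,
$$
\langle\phi|(\hat H+\lambda P-z)^{-1}|\phi\rangle=\frac{F(z)}{1+\lambda F(z)}=\frac1{\lambda-h(z)} .
$$
Reading off poles and residues gives (5).

## Appendix B. Error Propagation Analysis

For dyadic $\rho\ge1$, write $n=n_\rho$ and $\Delta=n^{-6}$. Note that $n\ge12B\rho\ge384$. A *cell* of scale $\rho$ is an interval $[k\Delta,(k+1)\Delta]$, $k\in\mathbb Z$, contained in $[-\rho-1,\rho+1]$.

By (4), the response function of any measure in $\mathcal C$ satisfies
$$
\begin{aligned}
|h(x)|&\le\rho+1+B+B^2/\Delta\le n^8&&\text{if }|x|\le\rho+1\text{ and }\operatorname{dist}(x,\text{poles})\ge\Delta,\\
0<h'(x)&\le1+4B^2/\Delta^2\le n^{14}&&\text{if }\operatorname{dist}(x,\text{poles})\ge\Delta/2 .
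\end{aligned}
\tag{8}
$$

### B.1 Error Propagation in Meromorphic Interpolation

**Lemma B.1.** *Let $\mu,\tilde\mu\in\mathcal C$ have response functions $h,\tilde h$. Put $R=h-\tilde h$, and let $Z$ be the union of the poles of $h$ and $\tilde h$. Suppose that, at every scale $\rho$, each cell at distance at least $\Delta$ from $Z$ contains a point $x$ with $|R(x)|\le8\epsilon\rho^A$. Then*
$$
|R(z)|\le2^{A+5}\epsilon\,|z+2i|^A\qquad\text{for }\operatorname{Im}z=1 .
$$

*Proof.* List $Z$ as $p_1,p_2,\dots$ by increasing modulus. At most $4B\sigma^a$ of these points lie in $[-\sigma,\sigma]$ for $\sigma\ge1$. Put $\gamma_j=1/(4j^2)$, so that $\sum_j\gamma_j<1/2$. We move the poles slightly below the axis by defining
$$
\Phi(z)=\prod_j\frac{z-p_j}{z-p_j+i\gamma_j},\qquad G(z)=\frac{R(z)\Phi(z)}{(z+2i)^A}.
$$
The function $G$ is meromorphic, with poles only among the points $p_j-i\gamma_j$ and $-2i$. Every factor of $\Phi$ has modulus at most $1$ on the closed upper half-plane. On $\operatorname{Im}z=1$ we have $|\Phi|\ge\prod_j(1+\gamma_j)^{-1}\ge1/2$.

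*The maximum is attained on the axis.* For $\operatorname{Im}z\ge0$, Eq. (4) gives
$$
|R(z)\Phi(z)|\le2B+2B^2\sup_j|z-p_j+i\gamma_j|^{-1}=\mathcal O\big((1+|z|)^{2a}\big).
$$
Indeed, the distance is at least $1$ if $|p_j|\ge|z|+1$. Otherwise $j\le4B(1+|z|)^a$, and the distance is at least $\gamma_j$.

Since $A>2a$, $G$ vanishes at infinity in the closed upper half-plane. By the maximum principle, $|G|$ attains its maximum $M$ there at a real point $x_0$. Let $\rho$ be the least dyadic scale with $\rho\ge|x_0|$, and let $n=n_\rho$.

*The maximum is not a narrow spike.* Because $R(\bar z)=\overline{R(z)}$,
$$
|G(\bar z)|=|G(z)|\,\Big|\frac{z+2i}{z-2i}\Big|^A\prod_j\Big|\frac{z-p_j+i\gamma_j}{z-p_j-i\gamma_j}\Big| .
$$
Let $|z-x_0|\le n^{-4}$ and $y=\operatorname{Im}z\ge0$. We bound the logarithm of each factor using
$$
\log\Big|\frac{z-p+i\gamma}{z-p-i\gamma}\Big|\le\frac{2y\gamma}{|z-p-i\gamma|^2}.
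$$

- For $j\le n$, we have $\gamma_j\ge1/(4n^2)\ge2y$. Each term is at most $8y/\gamma_j\le32n^{-2}$, so their sum is at most $32/n$.
- For $j>n$, we have $|p_j|>3\rho$, so the denominator is at least $1$. These terms sum to at most $n^{-4}$.
- The factor involving $2i$ contributes at most $4An^{-4}$.

The total is below $\log2$. The same distance bounds show that $G$ has no pole in the disc $|z-x_0|\le n^{-4}$. Thus $|G|\le2M$ on the whole disc, and the Schwarz lemma gives $|G(x)-G(x_0)|\le3Mn^4|x-x_0|$. Consequently,
$$
|G(x)|\ge M/2\qquad\text{for real }x\text{ with }|x-x_0|\le n^{-4}/6 .
$$

*A sample detects the maximum.* This interval contains at most $n$ points of $Z$. It therefore has an open subinterval free of $Z$ with length at least $n^{-4}/(3n+3)>5\Delta$. That subinterval contains a cell at distance at least $\Delta$ from $Z$.

Let $x$ be the point of this cell given by the hypothesis. We have $|x+2i|\ge\rho/2$. This is clear for $\rho=1$, and otherwise follows from $|x|\ge\rho/2-n^{-4}$ and $\rho n^{-4}\le4$. Hence
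$$
M/2\le|G(x)|\le8\cdot2^A\epsilon .
$$
Finally, $|R(z)|\le2M|z+2i|^A$ on $\operatorname{Im}z=1$. ∎

### B.2 Proof of Proposition 5.1

*Cost.* Scale $\rho$ uses time $\mathcal O(n^{29}\rho^{-A}\epsilon^{-1}\log n)=\mathcal O_a(B^{30}\rho^{-2}\epsilon^{-1})$. The sum over dyadic $\rho$ converges.

*Good event.* All phase estimations succeed except with probability $\sum_\rho n_\rho^{-2}$. Consider a cell of an active scale at distance at least $\Delta$ from the poles of $h$. By (6) and (8), each exact draw $E$ at that scale lands in the cell with probability $n^{-14}/2$.

There are at most $n^7$ cells per scale. Hence every such cell is hit, except with probability $\sum_\rho n_\rho^7e^{-n_\rho/2}$. The two failure probabilities add to less than $0.1$. This event does not depend on $\tilde\mu$, and on it $\mu$ is consistent.

*Every consistent fit is accurate.* Let $\tilde\mu$ be consistent, and take a cell at distance at least $\Delta$ from $Z$. If its scale is inactive, then (8) gives $|R|\le2n^8<8\epsilon\rho^A$ on the cell.

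If its scale is active, the cell contains an exact draw $E$ with $h(E)=\lambda$. By consistency, $\tilde h(E')=\lambda$ for some $E'$ with $|E'-E|\le2\eta\le\Delta/2$. Therefore
$$
|R(E)|=|\tilde h(E')-\tilde h(E)|\le2\eta n^{14}=2\epsilon\rho^A .
$$

Lemma B.1 now applies. Since $F-\tilde F=RF\tilde F$ and $|F|,|\tilde F|\le1$ on $\operatorname{Im}z=\pm1$, conjugation symmetry gives
$$
|F(x\pm i)-\tilde F(x\pm i)|\le C_a\,\epsilon\,(1+x^2)^{A/2}.
$$
The function $f_u$ is analytic on the strip $|\operatorname{Im}z|\le1$, and $|f_u(x+iy)|\le e\,(1+x^2)^{-A/2-1}$ there. Cauchy's formula and Fubini's theorem yield
$$
\Big|\int f_u\,d(\mu-\tilde\mu)\Big|\le\frac1{2\pi}\sum_\pm\int_{\mathbb R}\big|f_u\,(F-\tilde F)\big|(x\pm i)\,dx\le C_a'\,\epsilon .\qquad\blacksquare
$$

## Appendix C. Level Counts for Specific Hamiltonians

### C.1 Generic Single-Mode Hamiltonians

Every realization is a restriction of $\hat H_{\rm poly}^*$, which acts by the Fock matrix. Let $\hat H_{\rm poly}^*\psi=f$ with $\psi,f\in\ell^2$.

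For $k=q-p$, the element $\langle n|\hat b^{\dagger p}\hat b^q|n+k\rangle$ equals $\sqrt{n^{\underline p}(n+k)^{\underline q}}$, written with falling factorials. Thus, for $x=n+k/2$ large,
$$
\langle n|\hat H_{\rm poly}|n+k\rangle=x^{d/2}\alpha_k(x^{-1/2}).
$$
Each $\alpha_k$ is analytic near $0$, with $\alpha_{-k}=\overline{\alpha_k}$ for real arguments, and $\sum_k\alpha_k(0)e^{ik\theta}=g_d(\theta)$. Substituting $u_n=n^{d/4}\psi_n$ gives
$$
\sum_{|k|\le d}\big(\alpha_k(n^{-1/2})+\mathcal O(n^{-3/2})\big)u_{n+k}=n^{-d/4}f_n .
\tag{9}
$$

For small real $s$, the Laurent polynomial $\sum_k\alpha_k(s)z^k$ has $2d$ nonzero roots, symmetric under $z\mapsto1/\bar z$. At $s=0$, exactly $2r$ lie on the unit circle. They are simple, so the symmetry keeps them on the circle. Of the others, $d-r$ lie inside and $d-r$ lie outside.

A change of basis analytic in $s$ therefore splits the companion matrix as $T_-(s)\oplus T_+(s)$. Here $T_-$ has size $d+r$ and $\|T_-\|\le1$, while $\|T_+^{-1}\|\le\varrho<1$. The basis at $s=n^{-1/2}$ changes by $\mathcal O(n^{-3/2})$ per step. If $y_n$ denotes $(u_{n-d},\dots,u_{n+d-1})$ in this basis, then (9) becomes
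$$
y_{n+1}=(T_-\oplus T_+)(n^{-1/2})\,y_n+e_n,\qquad|e_n|\le Cn^{-3/2}|y_n|+Cn^{-d/4}|f_n| .
$$

Since $y_n=\mathcal O(n^{d/4})$, we may solve the first block forward from $n_0$ and the second backward from infinity:
$$
y_n^-=\Theta^-_{n,n_0}y^-_{n_0}+\sum_{n_0\le l<n}\Theta^-_{n,l+1}e^-_l,\qquad y_n^+=-\sum_{l\ge n}\Theta^+_{n,l+1}e_l^+ .
\tag{10}
$$
The propagators satisfy $\|\Theta^-\|\le1$ and $\|\Theta^+_{n,l+1}\|\le\varrho^{\,l+1-n}$.

Let $\omega_n=\min\{1,(m/n)^{d/4}\}$ and $Y=\sup_{n\ge n_0}\omega_n|y_n|<\infty$. We have $\omega_n\le\omega_l$ for $l\le n$, and $\omega_n\le(1+l-n)^{d/4}\omega_l$ for $l\ge n$. Also $\sum_l l^{-d/4}|f_l|\le C\|f\|$, because $d\ge3$. Hence (10) gives
$$
Y\le|y_{n_0}^-|+Cn_0^{-1/2}Y+C\|f\|,
$$
with $C$ independent of $m$ and $n_0$. Fixing $n_0$ large and letting $m\to\infty$, we obtain
$$
|\psi_n|\le Cn^{-d/4}\big(\|\psi\|+\|f\|\big)\qquad(n\ge1).
\tag{11}
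$$
All constants are locally uniform in the coefficients.

*Level count.* Let $\psi$ be a unit vector in the spectral subspace of a realization for $[-\rho,\rho]$. By (11), $\|(1-\Pi_K)\psi\|^2\le C\rho^2K^{-1/2}$. This is below $1$ for some $K=\mathcal O(\rho^4)$. Then $\Pi_K$ is injective on the subspace, whose dimension is therefore $\mathcal O(\rho^4)$.

*Deficiency indices.* For $f=\pm i\psi$, the right side of (9) is $\mathcal O(n^{-3/2})u_n$. For large $n_0$, Eq. (10) is then a contraction on bounded sequences, with exactly one solution for each $y_{n_0}^-$. Bounded $u$ gives $\psi\in\ell^2$, and (11) gives the converse.

Solutions extend uniquely down to $\psi_0$, because $g_{d,0}\ne0$. So the $\ell^2$ solutions of the rows $n\ge d$ form a space of dimension $d+r$. The first $d$ rows impose $d$ independent conditions, since $\hat H_{\rm poly}^*\mp i$ is surjective. Both deficiency indices equal $r$, and von Neumann's theorem gives the parametrization by $U(r)$. For odd $d$, the identity $g_d(\theta+\pi)=-g_d(\theta)$ forces $r\ge1$. ∎

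### C.2 Vanishing Kerr Term

By the Kato–Rellich theorem, $\hat H_\chi$ is essentially self-adjoint and bounded below. Its closure has the domain of $\hat N^2$ and compact resolvent. A real unit eigenvector satisfies
$$
\sigma_n\psi_{n+3}+\sigma_{n-3}\psi_{n-3}+v_n\psi_n=E\psi_n,
\tag{12}
$$
where $\sigma_n=\sqrt{(n+1)(n+2)(n+3)}$ and $v_n=\chi n(n-1)$. Put $w_n=(n+1)^{-1/4}$, and let all quantities with negative index vanish.

Multiply (12) by $w_n\psi_{n+3}-w_{n-3}\psi_{n-3}$ and sum over $n$. The sums converge absolutely and the right side cancels, leaving
$$
\begin{aligned}
0={}&\sum_n(w_{n-3}\sigma_{n-3}-w_n\sigma_n)\psi_n^2+\sum_n(w_n\sigma_{n-3}-w_{n-3}\sigma_n)\psi_{n-3}\psi_{n+3}\\
&-\sum_nw_n(v_{n+3}-v_n)\psi_n\psi_{n+3}.
\end{aligned}
$$
Let $S_0=\sum_n n^{1/4}\psi_n^2$ and $S_1=\sum_n n^{1/4}\psi_{n-3}\psi_{n+3}$. Up to $\mathcal O(1)$, the first two sums are $-\frac{15}4S_0$ and $-\frac{21}4S_1$.

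In the third sum, use $v_{n+3}-v_n=\frac{6(n+1)}{n(n-1)}v_n$ for $n\ge2$, and eliminate $v_n\psi_n$ by (12). This removes $\chi$. Including its sign, the third sum becomes $6S_0+6S_1+\mathcal O(1+|E|)$. Therefore
$$
\tfrac94S_0+\tfrac34S_1=\mathcal O(1+|E|).
$$
Since $|S_1|\le S_0+\mathcal O(1)$, we get $S_0\le C(1+|E|)$ uniformly in $\chi$.

Every such eigenvector with $|E|\le\rho$ thus has $\|\Pi_K\psi\|^2\ge1/2$ for a common $K=\mathcal O(\rho^4)$. There are at most $2\operatorname{Tr}\Pi_K$ orthonormal vectors with this property, which proves (3).

For completeness, we derive the non-convergence, a phenomenon established in [6]. Restrict to the levels $n\equiv0\pmod3$. The ordered eigenvalues $E_j(\chi)$ are continuous in $\chi>0$ and tend to $+\infty$ with $j$. For fixed $j$, they tend to $-\infty$ as $\chi\downarrow0$. This follows from the min–max principle with trial vectors $|n\rangle-|n+3\rangle$ at large, well separated $n$.

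Hence each $E\in[0,1]$ is an eigenvalue along a sequence $\chi\to0$. Its eigenvector has half its mass on a fixed finite set of levels, where (12) bounds each entry by $C|\psi_0|$. So the vacuum spectral measure has mass at least some fixed $c>0$ at $E$.

These measures all have second moment $6$, so they are tight. If the vacuum amplitude converged for every $t$, they would converge weakly. The limit would have mass at least $c$ at every point of $[0,1]$, which is impossible. ∎

## Appendix D. Lower Bounds on Statistical Efficiency

Both proofs use the following observation. Suppose every experiment of duration $\kappa$ has outcome distributions under two hypotheses with overlap $\sum_o\sqrt{p(o)p'(o)}\ge1-\gamma\kappa$. By induction on the number of experiments, the transcripts of an adaptive protocol have overlap at least $1-\gamma T$. Distinguishing the hypotheses with probability $2/3$ then requires $T=\Omega(1/\gamma)$.

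The polynomial $\hat b^3+\hat b^{\dagger3}$ has $r=3$. It splits into three-term recurrences, one for each residue of $n$ modulo $3$. Each deficiency space therefore has one vector in each residue class, with nonzero first entry.

### D.1 The D-RUT Protocol

Let $\Gamma$ project onto the levels $n\equiv0\pmod3$. Choose the realization $\hat H$ whose von Neumann unitary permutes the classes cyclically. The projector $\Gamma$ commutes with the polynomial but not with $\hat H$.

Each $\hat H^{(\xi)}=e^{i\xi\Gamma}\hat He^{-i\xi\Gamma}$ is thus a realization of the same polynomial. Some nonzero amplitude $\langle j|e^{-it_0\hat H}|k\rangle$ with $t_0>0$ is multiplied by $e^{i\xi}$ or $e^{-i\xi}$. Estimating it to error $\epsilon$ distinguishes $\xi=0$ from some $\xi=\Theta(\epsilon)$.

Put $\tau=\kappa/L$, $U=e^{-i\tau\hat H}$, $\phi=e^{-i\xi\Gamma}|\beta\rangle$ and $q(\xi)=\langle\phi|U|\phi\rangle$. By Lemma A.1, the ancilla gives a $\pm1$ outcome whose mean $x$ is, up to sign, the real or imaginary part of $q^L$. We bound $\dot q=i\langle\phi|[\Gamma,U]|\phi\rangle$ in two ways.

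- Replacing $U$ by $U-q$ gives $|\dot q|^2\le4(1-|q|^2)$.
- Replacing $U$ by $U-1+i\tau\hat H$ gives $|\dot q|\le\tau^2\|\hat H^2\phi\|\le C\tau^2$. This is allowed because $\hat H$ acts as the polynomial on rapidly decaying vectors.

The energy variance is at least $|\langle3|\hat D^\dagger(\beta)\hat H|\beta\rangle|^2=6$, and the fourth moment is bounded. Hence $1-|q|^2\ge\tau^2$ for $\tau$ below a constant $\tau_0$. Using the second bound for $\tau\le\tau_0$ and the first otherwise, we get
$$
|\dot q|^2\le C\tau(1-|q|^2)\qquad\text{for all }\tau>0 .
$$
Since $L|q|^{2L-2}(1-|q|^2)\le1-|q|^{2L}$,
$$
\dot x^2\le L^2|q|^{2L-2}|\dot q|^2\le C\kappa(1-x^2).
$$
So $\arccos x$ changes by at most $\sqrt{C\kappa}\,\xi$. The overlap of the two outcome distributions is the cosine of half this change, which is at least $1-C\kappa\xi^2$. Therefore $T=\Omega(\epsilon^{-2})$. ∎

### D.2 Two Modes Without the Level Condition

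*A family analytic in the boundary condition.* Let $V_0$ be the Cayley transform $(\hat H_{\rm poly}+i)(\hat H_{\rm poly}-i)^{-1}$ of the closed single-mode polynomial, extended by zero. Let $W$ be a unitary from $\ker V_0$ to $\ker V_0^*$ that preserves the residue classes, also extended by zero. Then $\langle0|W|0\rangle\neq0$.

For $|\zeta|=1$, the unitary $V_0+\zeta W$ is the Cayley transform of a realization $\hat H_\zeta$. For $t\ge0$,
$$
U_t(\zeta):=e^{-it\hat H_\zeta}=\operatorname*{s-lim}_{s\uparrow1}e_t\big(s(V_0+\zeta W)\big),\qquad e_t(z)=\exp\Big(t\,\frac{z+1}{z-1}\Big).
$$
The function $e_t$ is analytic and bounded by $1$ on the unit disc. Hence $U_t$ has no negative Fourier coefficients and extends to a contractive analytic function $U_t(w)$ for $|w|<1$. Moreover,
$$
\int_0^\infty e^{-t}\,U_t(w)\,dt=\tfrac12(1-V_0-wW).
$$
Differentiating at $w=0$ shows that $\partial_w\langle0|U_{t_0}(w)|0\rangle|_{w=0}\ne0$ for some $t_0>0$.

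*The hard instances.* Let $d\nu_w=(1-|w|^2)|\zeta-w|^{-2}d\nu_0$ be the Poisson measure on the circle, where $\nu_0$ is uniform. Identify the second mode with $L^2(\nu_w)\otimes\mathbb C^{K+1}$, so that its levels $0,\dots,K$ are the constant functions.

Let $\hat H^{(w)}$ act as $\hat H_\zeta$ on the first mode in the fiber over $\zeta$. This is a realization of the two-mode polynomial, with vacuum amplitude $\langle0|U_t(w)|0\rangle$. An estimate at $t_0$ to error $\epsilon$ distinguishes $w=0$ from some $w=\Theta(\epsilon)$.

*One experiment.* View the state as a vector-valued function $u(\zeta)$, which is initially constant. A possibly controlled evolution multiplies it by a bounded analytic function. On analytic functions, the projection onto constants in $L^2(\nu_w)$ is evaluation at $w$. A gate (2) therefore acts as $u\mapsto vu+Mu(w)$, with a bounded operator $M$ independent of $w$.

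It follows that the final state $u(\zeta,w)$ is bounded and analytic in both variables. Define the analytic vector functions
$$
X(w)=u(w,w),\qquad Y(w)=\frac{u(\zeta,w)-X(w)}{\zeta-w}\in L^2(\nu_0).
$$
By the formula for $\nu_w$, the ancilla statistics are those of the unit vector
$$
\Psi(w)=X(w)\oplus\sqrt{1-|w|^2}\,Y(w).
$$

Write $X_k,Y_k$ for the Taylor coefficients, and put $\ell=\|Y_0\|$. Average $\|\Psi(w)\|^2=1$ over $|w|=1/2$ and subtract the value at $w=0$. This gives
$$
\sum_{k\ge1}4^{-k}\big(\|X_k\|^2+\tfrac34\|Y_k\|^2\big)=\ell^2/4 .
$$
Hence $\|X_k\|,\|Y_k\|\le2^k\ell$ for $k\ge1$, and $\|\Psi(w)-\Psi(0)\|\le C|w|\ell$ for $|w|\le1/4$.

Finally, $\ell$ is at most the norm of the part of the state outside the range of $\Pi_K$ when $w=0$. Gates preserve that norm. An evolution of duration $t$ raises it by at most $t\|\hat H\Pi_K\|=\mathcal O(tK^{3/2})$.

An experiment of duration $\kappa$ therefore has $\ell^2\le\ell\le CK^{3/2}\kappa$. Its outcome overlap is at least
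$$
|\langle\Psi(w)|\Psi(0)\rangle|\ge1-C|w|^2K^{3/2}\kappa .
$$
With $w=\Theta(\epsilon)$, this gives $T=\Omega(K^{-3/2}\epsilon^{-2})$. ∎
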